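# A short convergence proof for alternating forward–backward splitting with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the weak convergence theorem of Molinari, Peypouquet and Roldan for their alternating forward–backward penalty method in Hilbert spaces. The hypotheses are the original ones: convex data with one smooth block, existence of solutions and multipliers, slowly decreasing square-summable step sizes, a bound on the relaxation parameter, and summable errors. The argument rests on one distance estimate, which can be summed without the help of an energy estimate. Under additional conditions on the step sizes and the errors, it also gives a rate for the last iterate.

**Keywords** Convex optimization · Forward–backward splitting · Penalization · Quasi-Fejér sequences

## 1 Introduction

Gradient steps suit smooth convex functions, and proximal steps suit nonsmooth ones. When an objective has one summand of each kind, and their variables are linked by an affine constraint, one can penalize the constraint and alternate between the two kinds of step. Molinari, Peypouquet and Roldan [6] proposed such a method. They proved that its iterates converge weakly to a solution, under conditions on the data, multipliers, parameters and errors that are recalled in Sect. 2.

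Their algorithm descends from the fully proximal alternating method of Attouch, Cabot, Frankel and Peypouquet [1]. It is also related to penalty schemes that update all the variables simultaneously (see [3,4,5,8], and [2] for continuous time). The usual plan in this literature is to control the distance to each solution, show that a penalized energy almost decreases, and conclude with Opial's argument [7]. In [6], the first two tasks are intertwined, because each estimate contains an error term that the other must control. They are combined in a third Lyapunov sequence, and the distance is then estimated a second time to identify the limit of the energy. We know of no other proof of their theorem.

This note keeps the usual plan, as well as the staggered distance and the energy of [6], but removes the interdependence. The error term in the distance estimate is the squared length of the gradient step. Up to a perturbation that a Gronwall argument handles, this term is dominated by the penalty term in the same estimate, for the whole admissible range of the relaxation parameter. Consequently: (1) the distance is estimated once; (2) no combined Lyapunov sequence is needed; and (3) it is enough to know that the two substeps do not increase the energy, up to the permitted error. The individual devices are known. Explicit steps are absorbed by penalty terms in [3,5,8], and the Gronwall argument is the deterministic case of the Robbins–Siegmund lemma [10]. Our contribution is to use them to shorten the analysis of the alternating method.

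Section 2 recalls the method and the theorem. The complete proof is in Sect. 3, followed by a supplementary result on rates in Sect. 3.1. Section 4 compares the argument with the original one.

## 2 Algorithm, hypotheses and main result

Given real Hilbert spaces $X,Y,Z$ and a vector $c\in Z$, consider the problem

$$\min\{f(x)+g(y)\;:\;(x,y)\in X\times Y,\ Ax+By=c\},\tag{$\mathcal P$}$$

with solution set $\mathcal S$ and optimal value $v$. Its penalized objective is

$$\mathcal L_\lambda(x,y)=f(x)+g(y)+\frac{\gamma}{2\lambda}\|Ax+By-c\|^2 .$$

Write $r_n=Ax_n+By_n-c$. Starting from any $(x_0,y_0)$, the method of [6] takes a gradient step on $\mathcal L_{\lambda_n}$ in $x$, followed by an inexact proximal step in $y$:

$$x_{n+1}=x_n-\lambda_n\nabla f(x_n)-\gamma A^*r_n,\tag{1}$$

$$y_n-y_{n+1}-\gamma B^*r_{n+1}\in\lambda_n\,\partial_{\eta_n}g(y_{n+1}).\tag{2}$$

Here $u\in\partial_\eta g(\bar y)$ means that $g(y)\ge g(\bar y)+\langle u,y-\bar y\rangle-\eta$ for every $y\in Y$.

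The assumptions are those of [6].

**Hypothesis (H):**

- $(\mathbf H_1)$ $f:X\to\mathbf R$ is convex with an $L$-Lipschitz gradient, $g:Y\to\mathbf R\cup\{+\infty\}$ is proper, convex and lower-semicontinuous, and $A:X\to Z$, $B:Y\to Z$ are bounded linear operators.
- $(\mathbf H_2)$ $\mathcal S$ is nonempty and consists of the pairs $(x^*,y^*)$ that admit a multiplier $z^*\in Z$, in the sense that
$$-A^*z^*=\nabla f(x^*),\qquad -B^*z^*\in\partial g(y^*),\qquad Ax^*+By^*=c.\tag{3}$$
- $(\mathbf H_3)$ $(\lambda_n)$ is positive, nonincreasing and square-summable, and $K:=\sup_n\big(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\big)$ is finite.
- $(\mathbf H_4)$ $\gamma>0$ and $\gamma\|A\|^2<2$.
- $(\mathbf H_5)$ $(\eta_n)$ is nonnegative and summable.

**Theorem 1** ([6, Theorem 1]) *Under hypothesis* $(\mathbf H)$*, any sequence* $(x_n,y_n)$ *that obeys* (1) *and* (2) *has a weak limit, and this limit belongs to* $\mathcal S$.

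## 3 Convergence analysis and rate

Throughout this section, $(\mathbf H)$ holds and $(x_n,y_n)$ satisfies (1) and (2). For $n\ge1$, inclusion (2) forces $g(y_n)$ to be finite, so we may set

$$\Delta_n=f(x_n)+g(y_n)-v,\qquad E_n=\mathcal L_{\lambda_n}(x_n,y_n)-v=\Delta_n+\frac{\gamma}{2\lambda_n}\|r_n\|^2 .$$

The subgradient inequalities given by (3) add up to $\Delta_n\ge-\langle z^*,r_n\rangle$. Hence

$$|\Delta_n|\le\Delta_n+2\|z^*\|\,\|r_n\|.\tag{4}$$

By $(\mathbf H_3)$, we have $\lambda_{n-1}-\lambda_n\le K\lambda_{n-1}\lambda_n$ and $1/\lambda_n\le1/\lambda_0+Kn$, so that

$$0\le\lambda_{n-1}-\lambda_n\le K\lambda_{n-1}^2\qquad\text{and}\qquad\sum\lambda_n=+\infty.\tag{5}$$

**Lemma 2** *For each* $(x^*,y^*)\in\mathcal S$*, the sequence* $\|(x_n,y_n)-(x^*,y^*)\|$ *converges. Moreover,* $\sum\|r_n\|^2<+\infty$ *and* $\sum\lambda_n|\Delta_n|<+\infty$.

*Proof* Translating the variables and adding constants to $f$ and $g$ changes neither $r_n$ nor $\Delta_n$. We may therefore assume that $(x^*,y^*)=(0,0)$, $c=0$ and $f(0)=g(0)=0$. For $n\ge1$, put

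$$D_n=1+\|x_n\|^2+\|y_{n-1}\|^2 .$$

By (1) and (2), the subgradient inequalities at $x_n$ and $y_n$, tested at the origin, read

$$\begin{aligned}
\lambda_nf(x_n)&\le\langle x_n-x_{n+1},x_n\rangle-\gamma\langle r_n,Ax_n\rangle,\\
\lambda_{n-1}g(y_n)&\le\langle y_{n-1}-y_n,y_n\rangle-\gamma\langle r_n,By_n\rangle+\lambda_{n-1}\eta_{n-1}.
\end{aligned}$$

Add them, multiply by 2, and expand the first inner product of each line into squares. Since $Ax_n+By_n=r_n$, we get

$$\begin{aligned}
&D_{n+1}-D_n+\|y_n-y_{n-1}\|^2+2\gamma\|r_n\|^2+2\lambda_{n-1}\Delta_n\\
&\qquad\le\|x_{n+1}-x_n\|^2+2(\lambda_{n-1}-\lambda_n)f(x_n)+2\lambda_{n-1}\eta_{n-1}.
\end{aligned}\tag{6}$$

Let $M=\max\{L+\|\nabla f(0)\|,\|z^*\|\}$ and $t_n=\lambda_{n-1}\sqrt{D_n}$. Then $\|\nabla f(x_n)\|\le M\sqrt{D_n}$ and $f(x_n)\le\langle\nabla f(x_n),x_n\rangle\le MD_n$. Thus (1), (5) and (4) give, respectively,

$$\begin{aligned}
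\|x_{n+1}-x_n\|&\le\gamma\|A\|\,\|r_n\|+Mt_n,\\
(\lambda_{n-1}-\lambda_n)f(x_n)&\le KMt_n^2,\\
\lambda_{n-1}|\Delta_n|&\le\lambda_{n-1}\Delta_n+2Mt_n\|r_n\|.
\end{aligned}\tag{7}$$

The key point is that $2\delta:=2\gamma-\gamma^2\|A\|^2$ is positive, by $(\mathbf H_4)$. Inserting (7) into (6) and applying Young's inequality, we obtain

$$\begin{aligned}
&D_{n+1}-D_n+\|y_n-y_{n-1}\|^2+2\delta\|r_n\|^2+2\lambda_{n-1}|\Delta_n|\\
&\qquad\le2M(\gamma\|A\|+2)\,t_n\|r_n\|+(M^2+2KM)\,t_n^2+2\lambda_{n-1}\eta_{n-1}\\
&\qquad\le\delta\|r_n\|^2+\kappa t_n^2+2\lambda_{n-1}\eta_{n-1},
\end{aligned}$$

where $\kappa=M^2(\gamma\|A\|+2)^2/\delta+M^2+2KM$. As $D_n\ge1$, this implies

$$D_{n+1}+R_n\le(1+a_n)D_n,\tag{8}$$

with

$$R_n=\|y_n-y_{n-1}\|^2+\delta\|r_n\|^2+2\lambda_n|\Delta_n|,\qquad a_n=\kappa\lambda_{n-1}^2+2\lambda_{n-1}\eta_{n-1}.$$

The sequence $(a_n)$ is summable, so $D_n\le\bar D:=D_1\prod_{k\ge1}(1+a_k)<+\infty$. By (8), the positive sequence $D_n+\bar D\sum_{k\ge n}a_k$ decreases by at least $R_n$ at step $n$. Hence $(D_n)$ converges and $\sum R_n<+\infty$, which proves both summability claims. Finally, $(y_n)$ is bounded and $y_n-y_{n-1}\to0$, so $1+\|x_n\|^2+\|y_n\|^2$ has the same limit as $D_n$. □

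The next statement is a weak form of [6, Lemma 3], and it has a direct proof.

**Lemma 3** *For all large* $n$,

$$E_{n+1}\le E_n+\eta_n+\frac\gamma2\Big(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big)\|r_{n+1}\|^2.\tag{9}$$

*Proof* If $\varphi$ has an $\ell$-Lipschitz gradient, then $\varphi(x+h)\le\varphi(x)+\langle\nabla\varphi(x),h\rangle+\frac\ell2\|h\|^2$ (the descent lemma, see [9, Lemma 1.30]). So a gradient step of size $\lambda$ does not increase $\varphi$ when $\lambda\ell\le2$. For $\varphi=\mathcal L_{\lambda_n}(\cdot,y_n)$ we can take $\ell=L+\gamma\|A\|^2/\lambda_n$. Then $\lambda_n\ell\le2$ for large $n$, by $(\mathbf H_4)$ and because $\lambda_n\to0$.

Next, by (2) and the convexity of the penalty term, $(y_n-y_{n+1})/\lambda_n$ is an $\eta_n$-subgradient of $\mathcal L_{\lambda_n}(x_{n+1},\cdot)$ at $y_{n+1}$. Testing it at $y_n$, and then using the previous paragraph, gives

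$$\mathcal L_{\lambda_n}(x_{n+1},y_{n+1})\le\mathcal L_{\lambda_n}(x_{n+1},y_n)+\eta_n\le\mathcal L_{\lambda_n}(x_n,y_n)+\eta_n .$$

Replacing $\lambda_n$ by $\lambda_{n+1}$ on the left adds the last term of (9). □

**Proof of Theorem 1** Lemma 2 gives $\sum\lambda_n|E_n|<+\infty$. Since $\sum\lambda_n=+\infty$, a subsequence of $(E_n)$ tends to $0$. By (9), for every large $m$,

$$\limsup_{n\to\infty}E_n\le E_m+\sum_{k\ge m}\Big(\eta_k+\frac{\gamma K}2\|r_{k+1}\|^2\Big).$$

The series converges, so letting $m\to\infty$ along that subsequence yields $\limsup E_n\le0$. As $\Delta_n\le E_n$ and $r_n\to0$, inequality (4) shows that $\Delta_n\to0$.

The sequence $w_n=(x_n,y_n)$ is bounded by Lemma 2. The functions $f(x)+g(y)$ and $\|Ax+By-c\|$ are convex and lower-semicontinuous, hence weakly lower-semicontinuous. Every weak subsequential limit of $(w_n)$ is therefore feasible with value at most $v$, and so lies in $\mathcal S$.

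We finish with Opial's argument [7]. If $w$ and $w'$ are two such limits, then

$$2\langle w_n,w-w'\rangle=\|w_n-w'\|^2-\|w_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges, by Lemma 2. Passing to the limit along the two subsequences gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, so $w=w'$. Thus $(w_n)$ converges weakly to a point of $\mathcal S$. □

**Remark 4** If $X$ and $Y$ are finite-dimensional, Lemma 2 alone proves the theorem. Together with (5), it provides a convergent subsequence along which $\Delta_n\to0$ and $r_n\to0$. The limit lies in $\mathcal S$, and the distance from $(x_n,y_n)$ to it converges, necessarily to $0$. In this case, the Lipschitz condition on $\nabla f$ can be weakened to $\sup_x\|\nabla f(x)\|/(1+\|x\|)<+\infty$, since Lemma 2 uses it only through this bound.

### 3.1 Convergence rate

This subsection is not needed for Theorem 1. The rate in [6, Theorem 11] concerns the best and the averaged iterates. Under two further conditions, Lemmas 2 and 3 give a rate for the last iterate.

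**Theorem 5** *In addition to* $(\mathbf H)$*, assume that* $(n\lambda_n)$ *is nondecreasing and that* $\sum n\lambda_n\eta_n<+\infty$*. Then*

$$|f(x_n)+g(y_n)-v|=o\Big(\frac1{n\lambda_n}\Big)\qquad\text{and}\qquad\|Ax_n+By_n-c\|=o\Big(\frac1{\sqrt n}\Big).$$

*Proof* Put $s_n=n\lambda_n$. The monotonicity of $(s_n)$ and $(\lambda_n)$ gives $0\le s_{n+1}-s_n\le\lambda_{n+1}$ and $s_n(1/\lambda_{n+1}-1/\lambda_n)\le1$. Multiplying (9) by $s_n$, we get, for large $n$,

$$s_{n+1}E_{n+1}\le s_nE_n+\lambda_{n+1}|E_{n+1}|+s_n\eta_n+\frac\gamma2\|r_{n+1}\|^2 .$$

The last three terms are summable. Also, $\sum s_n|E_n|/n<+\infty$, so a subsequence of $(s_nE_n)$ tends to $0$. As in the proof of Theorem 1, it follows that $\limsup s_nE_n\le0$. By (4) and Young's inequality,

$$s_n|\Delta_n|+\frac\gamma4\,n\|r_n\|^2\le s_nE_n+\frac4\gamma\|z^*\|^2\,n\lambda_n^2 .$$

Since $(\lambda_n^2)$ is nonincreasing and summable, $n\lambda_n^2\to0$. The left-hand side therefore tends to $0$. □

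The conditions on the step sizes hold for $\lambda_n=(n+1)^{-q}$ with $1/2<q\le1$. The weighting of the energy follows Boţ, Chenchene, Csetnek and Hulett [4, Theorem 2.3], who obtain the corresponding orders for a non-alternating method under geometric conditions on the penalty. For a different, accelerated alternating penalty method in finite dimension, Tran-Dinh [11] proves last-iterate rates of order $1/n$ when a saddle point exists.

## 4 Benchmark: the original proof

The proof in [6] passes through seven auxiliary statements, none of which is invoked above. The table shows what takes their place.

| Step in [6] | Counterpart here |
|---|---|
| Lemma 2 and Proposition 9: two distance estimates, one from monotonicity and one from function values | The single estimate (6) |
| Lemma 3 and Corollary 5: energy decrease, with quantitative control of the increments | Lemma 3, which discards the increments |
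| Corollary 6: a Lyapunov sequence $P_n$ combining distance, objective, residual and increment | Not needed |
| Proposition 8, first part of the proof: a coercive lower bound for $P_n$ | Not needed |
| Lemma 7 and the rest of Proposition 8: an implicit recursion, applied to three sequences in turn | The explicit recursion (8) and the summation of (9) |

The saving comes from the first line of (7). In [6], the series $\sum\|x_{n+1}-x_n\|^2$ must be shown to converge, by way of the energy, before the distance estimate can be used. Here that term is absorbed where it appears, so boundedness and summability are established before the energy is considered.
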